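# The Time–Accuracy Tradeoff for Agnostic Product Mixed State Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that an $n$-qubit state lies at trace distance $\mathrm{opt}$ from the product mixed states. How good a product approximation can be found in a given amount of time? Arulandu, Diakonikolas, Kane and Li achieved error $O(\mathrm{opt}\log(1/\mathrm{opt}))+\epsilon$ in polynomial time. They also showed that a constant approximation ratio has superpolynomial cost in the Quantum Statistical Query (QSQ) model. We determine the tradeoff between cost and ratio in that model, up to constant factors in the exponent of $n$.

- For every $k\ge1$, we give an algorithm with time and copy complexity $n^{O(k)}\mathrm{poly}(1/\epsilon)$ and error
$$O\Big(1+\frac{\sqrt L}{k}+\frac{L}{k^2\log L}\Big)\cdot\mathrm{opt}+\epsilon,\qquad L=\max\{3,\ln(1/\mathrm{opt})\}.$$
It uses two rounds of single-qubit measurements. In particular, **error $O(\mathrm{opt})+\epsilon$ is achievable in time $n^{O(\sqrt{\log(1/\epsilon)})}\mathrm{poly}(1/\epsilon)$.**
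- We prove a matching QSQ lower bound for small $\mathrm{opt}$ and $n\ge L^2$. Both $k$-dependent terms are necessary, so the tradeoff has two regimes.
- Assuming that Learning With Errors is exponentially hard, our exponent is optimal for all quantum algorithms up to a factor $O((\log L)^{3/2})$. This holds for ratios up to $L/\ln^4L$, on instances with $\log n=\Theta(L)$.

The same results hold for robustly learning binary product distributions in total variation distance. The main ingredient is a construction of optimal low-degree tests for distinguishing two product distributions.

## 1 Introduction

**Background and Motivation.** Agnostic tomography asks for a good description of an unknown state within an ansatz class that need not contain it. Ideally, the error is within a constant factor of the best possible. Polynomially many copies suffice for this in great generality [BO21], but the general procedures take exponential time.

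Arulandu, Diakonikolas, Kane and Li [ADKL25] initiated the algorithmic theory for mixed ansatz classes by studying products of single-qubit mixed states. Their polynomial-time algorithm has approximation ratio $O(\log(1/\mathrm{opt}))$, and their QSQ lower bound shows that polynomial time allows at most a $\log\log(1/\mathrm{opt})$ improvement. These results leave the cost of a constant ratio anywhere between superpolynomial and exponential. This raises the following question.

> *How much time does a given approximation ratio require? In particular, what does a constant ratio cost?*

**Summary of Contributions.** We answer this question in the QSQ model and, under a standard cryptographic assumption, nearly answer it for general algorithms. A constant ratio at noise level $\epsilon$ costs $n^{\Theta(\sqrt{\log(1/\epsilon)})}$, up to factors polynomial in $1/\epsilon$. As the exponent $k$ of the running time grows, the best ratio first falls like $1/k^2$ and then like $1/k$. Nearly pure qubits are the obstruction in the first regime, and nearly maximally mixed qubits in the second.

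### 1.1 Our Results

#### 1.1.1 Agnostic Tomography of Product Mixed States

**Formal Setup.** Let $n\ge2$. For an $n$-qubit state $\rho$, let $\mathrm{opt}$ be the minimum of the trace distance $d_{\rm tr}(\rho,\pi)$ over product mixed states $\pi=\pi_1\otimes\dots\otimes\pi_n$. Define
$$L(t)=\max\{3,\ln(1/t)\},\qquad \alpha_k(t)=1+\frac{\sqrt{L(t)}}{k}+\frac{L(t)}{k^2\ln L(t)}.$$
The function $\alpha_k(t)$ is nonincreasing in $t$. The function $t\,\alpha_k(t)$ is increasing, and we set it to $0$ at $t=0$.

**Theorem 1.1 (Tradeoff for Product Mixed States).** *For every integer $k\ge1$ and every $\epsilon\in(0,1/2)$, there is an algorithm that uses $n^{O(k)}\mathrm{poly}(1/\epsilon)$ time and copies of $\rho$, and with probability at least $0.99$ outputs a product mixed state $\hat\pi$ with*
$$d_{\rm tr}(\rho,\hat\pi)\le O\big(\alpha_k(\mathrm{opt})\cdot\mathrm{opt}\big)+\epsilon .$$
*It makes two rounds of single-copy, single-qubit projective measurements and does not need to know $\mathrm{opt}$. All implied constants are absolute.*

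**Corollary 1.2.**

1. *Error $O(\mathrm{opt})+\epsilon$ is achievable in time $n^{O(\sqrt{\log(1/\epsilon)})}\mathrm{poly}(1/\epsilon)$. This is at most $n^{O(\log n)}\mathrm{poly}(1/\epsilon)$.*
2. *Error $O(\Lambda/\ln\Lambda)\cdot\mathrm{opt}+\epsilon$ is achievable in time $\mathrm{poly}(n/\epsilon)$, where $\Lambda=\min\{L(\mathrm{opt}),L(1/n)\}$.*

For lower bounds, we use a promise version of the problem. An *$(\epsilon,\alpha)$-learner* is told that $\mathrm{opt}\le\epsilon$. With probability at least $2/3$, it must output a product mixed state within $\alpha\epsilon$ of $\rho$. Writing $L=L(\epsilon)$, define
$$\kappa=\kappa(\epsilon,\alpha)=\frac{\sqrt L}{\alpha}+\sqrt{\frac{L}{\alpha\ln L}}.$$

**Theorem 1.3 (QSQ Complexity at Every Ratio).** *There are absolute constants $c,C>0$ such that the following hold for $\epsilon\le c$ and $n\ge L^2$.*

1. *If $\alpha\ge C$, there is a QSQ $(\epsilon,\alpha)$-learner whose number of queries, inverse tolerance and running time are at most $n^{C(1+\kappa)}\epsilon^{-C}$.*
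2. *If $\alpha\ge1$ and $\kappa\ge C$, every QSQ $(\epsilon,\alpha)$-learner that makes $Q$ queries of tolerance $\tau$ satisfies $Q/\tau^2\ge n^{c\kappa}$.*

**Theorem 1.4 (Lower Bound for General Algorithms).** *Assume that LWE is exponentially hard for quantum circuits (Assumption 6.1). There is a sequence of pairs $(n,\epsilon)$ with $n=(1/\epsilon)^{\Theta(1)}\to\infty$ on which every $(\epsilon,\alpha)$-learner with $1\le\alpha\le L/\ln^4L$ needs time $n^{\Omega(\kappa/(\ln L)^{3/2})}$. The learner may measure all of its copies jointly.*

**Discussion.** The two terms of $\kappa$ cross at $\alpha=\ln L$. Theorem 1.3 gives the following picture.

| Approximation ratio $\alpha$ | Optimal QSQ exponent of $n$ |
|---|---|
| A sufficiently large constant | $\Theta(\sqrt L)$ |
| Between that constant and $\ln L$ | $\Theta(\sqrt L/\alpha)$ |
| At least $\ln L$, and $o(L/\ln L)$ | $\Theta\big(\sqrt{L/(\alpha\ln L)}\big)$ |
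| $\Omega(L/\ln L)$ | $O(1)$ |

In comparison, [ADKL25] show that the exponent is $O(1)$ at ratio $O(L)$ and is unbounded at ratio $o(L/\ln L)$.

#### 1.1.2 Robustly Learning Product Distributions

Let $P_\mu$ be the product distribution on $\{0,1\}^n$ with mean $\mu$. The quantum algorithm rests on the following classical statistical query (SQ) algorithm.

**Theorem 1.5 (Tradeoff for Binary Products).** *There is an absolute constant $\epsilon_0>0$ with the following property. For every $k\ge1$ and $\epsilon\in(0,1/2)$, there is an SQ algorithm with running time and inverse tolerance $n^{O(k)}\mathrm{poly}(1/\epsilon)$ that accesses an arbitrary distribution $p$ on $\{0,1\}^n$ and outputs $\hat\mu\in[0,1]^n$. For each fixed $\mu^*$ with $t=d_{\rm TV}(p,P_{\mu^*})\le\epsilon_0$, with probability at least $0.999$,*
$$d_{\rm TV}(P_{\hat\mu},P_{\mu^*})+\|\hat\mu-\mu^*\|_2\le O(\alpha_k(t)\,t)+\epsilon .$$

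For $t>\epsilon_0$, the total variation bound holds trivially. Our hard instances are diagonal states, so the lower bounds of Theorems 1.3 and 1.4 also apply to this classical problem.

### 1.2 Our Techniques

**From tests to a learner.** Given a candidate $P_\mu$, we minimize a hinge loss over polynomials of degree $O(k)$ to find a bounded test that separates $P_\mu$ from the data. The expectation of a bounded test is linear in $\mu$ up to a second-order error that does not depend on $n$. Near the truth, each test therefore gives a perceptron update. We stay near the truth by adding the coordinates one at a time. No filtering or initial robust estimate is needed.

**Constructing optimal tests.** The accuracy of this algorithm is governed by an approximation problem. We need a polynomial that is bounded below everywhere, is bounded above outside an event of probability about $e^{-L}$, and responds strongly to a given change of the means.

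By [ADKL25], such a change is witnessed by a linear statistic $\sum_iy_ix_i$ with bounded coefficients and bounded variance. This statistic can deviate by $L/\ln L$ in either direction with probability $e^{-L}$. A polynomial in it alone can therefore need degree $L/\ln L$ to give a constant ratio.

We use the fact that counts are nonnegative. For a count $N$, the function $\cos(\omega\sqrt N)$ is a power series in $N$, and degree about $\omega\sqrt L$ suffices to approximate it for $N\lesssim L$. We group the coordinates by the size of $y_i$ and tune a frequency $\omega_j$ for each group.

The groups must then be combined without loss. Multiplying their polynomial approximations would add the degrees, while keeping one group would discard signal. We instead multiply the trigonometric tests in the form $\prod_j(1+\mathrm i g_j-g_j^2)$. This product has modulus at most one, and its imaginary part adds the signals. We approximate it by a single Taylor expansion, whose degree depends on the *Euclidean* norm of the frequencies.

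**Lower bounds.** The derivative of a low-degree polynomial at a point is a linear combination of its values on $[0,1]$. We use the weights of this combination to hide a small change in bias from all low moments. Markov's inequality for polynomials bounds the total weight by $O(k^2)$, and Bernstein's inequality improves this to $O(k)$ at bias $1/2$. These two bounds give the two regimes. For Theorem 1.4, we generate the same perturbation from LWE samples using a Reed–Solomon encoding of the secret.

### 1.3 Discussion and Open Problems

The constant in Corollary 1.2(1) is large, and we do not determine the best constant achievable in quasi-polynomial time. We treat only qubits. It would be interesting to obtain the same curve for qudits, with constants independent of the local dimension. Finally, Theorem 1.4 leaves a factor of $(\ln L)^{3/2}$ in the exponent.

### 1.4 Related Work

**Agnostic Tomography.** Algorithms for pure ansatz classes appear in [GIKL24, CGYZ25, BBK+25, BHN26]. From [ADKL25] we take the reduction to classical robust learning, the norm in Section 2, and the idea of using highly biased coordinates in lower bounds.

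**Robust Statistics.** Robust learning of binary products goes back to [DKK+16]. SQ lower bounds based on a hidden set of coordinates appear in [DKS22, ADKL25]. The closest earlier result on running time concerns Gaussians with identity covariance. For these, [DKS17] achieve error $O(\epsilon)$ in time $O_\epsilon(n^{O(\sqrt{\log(1/\epsilon)})})$ and prove an SQ lower bound of $n^{\Omega(\log^{1/4}(1/\epsilon))}$. That setting has a single scale and no Poisson regime.

**Tools.** Our use of convex optimization over polynomials follows [KKMS08]. Square-root savings in degree near the endpoint of a counting range are classical [NS94, Pat92], and our product of tests is a variant of the complex Riesz product. The encoding in Section 6 is a version of the dense-to-sparse LWE reductions of [JLS24, BBTV24].

### 1.5 Organization

Section 2 develops the local geometry of product distributions. Section 3 derives the quantum upper bounds from Theorem 1.5, which is proved in Section 4. Sections 5 and 6 contain the lower bounds.

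## 2 Preliminaries

**Notation.** We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Expectation under $P_\mu$ is denoted $\mathbb E_\mu$, and $\|X\|_{(r)}=(\mathbb E|X|^r)^{1/r}$. Let $x^{i\leftarrow a}$ be $x$ with its $i$th coordinate set to $a$, and let
$$(\nabla_\mu f)_i=\mathbb E_\mu\big[f(x^{i\leftarrow1})-f(x^{i\leftarrow0})\big].$$

**Query Models.** An SQ of tolerance $\tau$ returns $\mathbb E_pF$ to within $\tau$, for a chosen function with $|F|\le1$. A QSQ returns $\mathrm{tr}(O\rho)$ to within $\tau$, for a chosen observable with $\|O\|\le1$ [AGY20]. Any $Q$ adaptive SQs can be simulated with $O(Q\tau^{-2}\log(2Q))$ samples, with failure probability at most $0.001$.

**Fact 2.1 (Bernstein and Bennett Inequalities).** *Let $X$ be a sum of independent centered variables, each bounded by $M$, with total variance at most $V$. For $r\ge2$, we have $\|X\|_{(r)}\lesssim\sqrt{Vr}+Mr$. If $M,V\le1$, then also $\|X\|_{(r)}\lesssim r/\ln r$.*

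**The Local Norm.** We use a symmetric version of the norm of [ADKL25]. With $v_i=\mu_i(1-\mu_i)$, set
$$T_\mu=\Big\{y\in[-1,1]^n:\sum_iv_iy_i^2\le1\Big\},\qquad\|\Delta\|_\mu=\max_{y\in T_\mu}\langle y,\Delta\rangle .$$

**Lemma 2.2.** *Let $\mu,\mu+\Delta\in[0,1]^n$ and $\delta=\|\Delta\|_\mu$.*

1. *$\|\Delta\|_2\le\delta$ and $d_{\rm TV}(P_{\mu+\Delta},P_\mu)\lesssim\delta$.*
2. *If $\delta\le1$ and $|f|\le2$, then $|\mathbb E_{\mu+\Delta}f-\mathbb E_\mu f-\langle\nabla_\mu f,\Delta\rangle|\lesssim\delta^2$.*
3. *If $\delta\le1$, then $\|\cdot\|_{\mu+\Delta}\le2\|\cdot\|_\mu$.*
4. *For every $f$, $|\langle\nabla_\mu f,\Delta\rangle|\le\delta\max\{(\mathbb E_\mu f^2)^{1/2},\|\nabla_\mu f\|_\infty\}$.*

*Proof.* The Euclidean unit ball lies in $T_\mu$, so $\|\Delta\|_2\le\delta$.

The set $T_\mu$ is the intersection of a cube and an ellipsoid. By duality, $\Delta=a+b$ with $\|a\|_1+(\sum_ib_i^2/v_i)^{1/2}=\delta$, where $b_i=0$ if $v_i=0$. Let $\chi$ be the signed measure with mass $1$ at $1$ and mass $-1$ at $0$. Expand
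$$P_{\mu+\Delta}=\bigotimes_i(P_{\mu_i}+a_i\chi+b_i\chi).$$
Fix the set $I$ of positions that contribute $a_i\chi$. On the other positions, sum all terms with exactly $r$ factors $b_i\chi$. Their densities with respect to $P_\mu$ are orthogonal, and $\chi$ has density $(x_i-\mu_i)/v_i$. The sum therefore has $L^2$ norm at most $\delta^r/\sqrt{r!}$.

Summing over $|I|=s$ gives a signed measure of total absolute mass at most $\frac{(2\delta)^s}{s!}\frac{\delta^r}{\sqrt{r!}}$. For $\delta\le1$, the terms with $r+s\ge1$ total $O(\delta)$, and those with $r+s\ge2$ total $O(\delta^2)$. The terms with $r+s=1$ integrate $f$ to $\langle\nabla_\mu f,\Delta\rangle$. This proves (1) and (2), since the total variation bound is trivial for $\delta>1$.

For (3), take $y\in T_{\mu+\Delta}$ and let $V=\sum_iv_iy_i^2$. If $V>1$, then the vector with entries $\mathrm{sign}(\Delta_i)y_i^2/\sqrt V$ lies in $T_\mu$. Since $u\mapsto u(1-u)$ is $1$-Lipschitz on $[0,1]$,
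$$V-1\le\sum_i|\Delta_i|y_i^2\le\sqrt V.$$
Thus $V\le4$ in all cases, and $y/2\in T_\mu$.

For (4), Bessel's inequality gives $\sum_iv_i(\nabla_\mu f)_i^2\le\mathbb E_\mu f^2$. Dividing $\nabla_\mu f$ by the stated maximum therefore puts it in $T_\mu$. ∎

## 3 From Robust Estimation to Agnostic Tomography

We recall the reduction of [ADKL25, Section 3] and apply it to Theorem 1.5.

*Proof of Theorem 1.1.* We may assume $\mathrm{opt}\le\epsilon_0$. Fix an optimal product state $\pi$, with Bloch vectors $c_i$, and put $r=\alpha_k(\mathrm{opt})\mathrm{opt}+\epsilon$. In any product basis, the outcome distribution of $\pi$ is a binary product, and that of $\rho$ is within $\mathrm{opt}$ of it.

In the first round, apply Theorem 1.5 in the three Pauli bases. This gives vectors $\hat c_i$ with $\sum_i\|\hat c_i-c_i\|_2^2\lesssim r^2$. For qubit $i$, choose a basis whose Bloch axis contains $\hat c_i$. In this basis, the off-diagonal entry $a_i$ of $\pi_i$ satisfies $|a_i|\le\|\hat c_i-c_i\|_2/2$.

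Let $\pi_i'$ be the diagonal part of $\pi_i$, and let $w=\det\pi_i'$. The formula for qubit fidelity gives
$$F(\pi_i,\pi_i')=1-2w+2\sqrt{w(w-|a_i|^2)}\ge1-2|a_i|^2 .$$
Fidelity is multiplicative, so the Fuchs–van de Graaf inequality gives $d_{\rm tr}(\pi,\bigotimes_i\pi_i')\lesssim r$.

In the second round, apply Theorem 1.5 in the chosen basis and output the corresponding diagonal product state. It is within $O(r)$ of $\bigotimes_i\pi_i'$, and hence of $\rho$. Rescaling $\epsilon$ completes the proof. ∎

*Proof of Corollary 1.2.* If $\mathrm{opt}<\epsilon^2$, the error is $O(\epsilon)$ for every $k$. Otherwise $L(\mathrm{opt})\le2L(\epsilon)$.

For (1), take $k=\lceil\sqrt{L(\epsilon)}\rceil$, and note that $2\sqrt{L(\epsilon)}\ln n\le L(\epsilon)+\ln^2n$. For (2), take $k=\lceil2L(\epsilon)/\ln n\rceil$. Then $k\ge\max\{1,L(\mathrm{opt})/\ln n\}$, which gives $\alpha_k(\mathrm{opt})\lesssim\Lambda/\ln\Lambda$. ∎

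*Proof of Theorem 1.3(1).* An SQ about the outcome of a product-basis measurement is a QSQ whose observable is diagonal in that basis. So the algorithm above is a QSQ algorithm. With $k=\lceil C'\kappa\rceil$ and $C'\ge1$, we have $\alpha_k(\epsilon)\le1+2\alpha/C'$. Choose $C'$ large, and then choose $C$ large. ∎

## 4 Robustly Learning Binary Products at Every Running Time

We first assume that the noise level is known, so that $d_{\rm TV}(p,P_{\mu^*})\le\epsilon\le\epsilon_0$. Write $L=\ln(1/\epsilon)$ and $\alpha=\alpha_k(\epsilon)$. We take $\epsilon_0$ sufficiently small throughout. We may assume $k\le\lceil\sqrt L\rceil$, because $\alpha=O(1)$ already at that value.

### 4.1 Key Approximation Lemma

**Lemma 4.1.** *There are absolute constants $c,C_0>0$ such that the following holds with $m=C_0k$. For every $\mu\in[0,1]^n$ and $\Delta\in\mathbb R^n$, there are a function $f:\{0,1\}^n\to[-1,2]$ and a polynomial $U$ of degree at most $m$ such that*

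1. *$f\le U\le2n^m$ on $\{0,1\}^n$;*
2. *$\mathbb E_\mu(U-f)\le\epsilon$;*
3. *$\langle\nabla_\mu f,\Delta\rangle\ge c\|\Delta\|_\mu/\alpha$.*

We prove the lemma in Section 4.3. The algorithm uses only the existence of $f$ and $U$.

### 4.2 Algorithm Description and Analysis

Let $\chi_I(x)=(-1)^{\sum_{i\in I}x_i}$. Let $\mathcal U$ be the set of polynomials $\sum_{|I|\le m}u_I\chi_I$ with $\|u\|_2\le2n^m$. By Parseval's identity, $\mathcal U$ contains the polynomials of Lemma 4.1. Define
$$\Psi_\mu(U)=\mathbb E_p\min\{U,2\}-\mathbb E_\mu\max\{U,-1\}.$$
This is concave in $u$. It has a supergradient with entries
$$\mathbb E_p[\mathbf 1_{U<2}\,\chi_I]-\mathbb E_\mu[\mathbf 1_{U>-1}\,\chi_I].$$
The first term is an SQ, and the second can be estimated by sampling $P_\mu$. Run projected supergradient ascent with estimates of Euclidean error at most $\epsilon/(8n^m)$. After $n^{O(k)}/\epsilon^2$ steps, the average iterate maximizes $\Psi_\mu$ over $\mathcal U$ to within $\epsilon$ (see [FGV17]).

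Set $\eta=(14\alpha/c+2)\epsilon$.

> **Algorithm 1: Refine$(\sigma)$.** Set $\mu=\sigma$. Repeat the following at most $\lceil9n^2/\epsilon^2\rceil+1$ times, and then return $\mu$.
>
> 1. Find $y\in T_\sigma$ with $\langle y,\mu-\sigma\rangle\ge\|\mu-\sigma\|_\sigma-\eta$. If $\langle y,\mu-\sigma\rangle\ge2\eta$, set $z=-y$ and go to Step 4.
> 2. Find $U\in\mathcal U$ that maximizes $\Psi_\mu$ to within $\epsilon$. Let $\phi$ be $U$ truncated to $[-1,2]$. Estimate $\mathbb E_p\phi-\mathbb E_\mu\phi$ to within $\epsilon$. If the estimate is below $7\epsilon$, return $\mu$.
> 3. Compute $z\in[-3,3]^n$ with $\|z-\nabla_\mu\phi\|_1\le\epsilon$.
> 4. Replace $\mu$ by the Euclidean projection of $\mu+\epsilon z/(9n)$ onto $[0,1]^n$.

The running time is $n^{O(k)}\mathrm{poly}(1/\epsilon)$. By Hoeffding's inequality and a union bound, we may condition on all sampled estimates being accurate.

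**Lemma 4.2.** *If $\|\mu^*-\sigma\|_\sigma\le\eta$, then Refine returns $\mu$ with $\|\mu^*-\mu\|_\mu\le14\alpha\epsilon/c$.*

*Proof.* Whenever Step 2 is reached, $\|\mu-\sigma\|_\sigma\le3\eta$. Lemma 2.2(3) then gives $\delta:=\|\mu^*-\mu\|_\mu\le8\eta$. Since $\eta\lesssim\epsilon L$, the error in Lemma 2.2(2) is at most $\epsilon$.

We claim that every update satisfies $\langle z,\mu^*-\mu\rangle\ge\epsilon$. If $z$ comes from Step 1, then
$$\langle z,\mu^*-\mu\rangle=\langle y,\mu-\sigma\rangle-\langle y,\mu^*-\sigma\rangle\ge\eta.$$
If $z$ comes from Step 3, then $\mathbb E_p\phi-\mathbb E_\mu\phi\ge6\epsilon$. The range of $\phi$ has length $3$, so $\mathbb E_{\mu^*}\phi-\mathbb E_\mu\phi\ge3\epsilon$. Linearizing and estimating the gradient each cost at most $\epsilon$, which proves the claim.

Since $\|z\|_2^2\le9n$, each update decreases $\|\mu-\mu^*\|_2^2$ by at least $\epsilon^2/(9n)$. This quantity is initially at most $n$, so the algorithm returns in Step 2.

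At that point $\Psi_\mu(U)\le\mathbb E_p\phi-\mathbb E_\mu\phi\le8\epsilon$, and therefore $\max_{\mathcal U}\Psi_\mu\le9\epsilon$. Let $f$ and $U^*$ be given by Lemma 4.1 for $\Delta=\mu^*-\mu$. We have $\min\{U^*,2\}\ge f$ and $U^*\ge-1$. Hence
$$9\epsilon\ge\Psi_\mu(U^*)\ge\mathbb E_pf-\mathbb E_\mu f-\epsilon\ge\mathbb E_{\mu^*}f-\mathbb E_\mu f-4\epsilon\ge c\delta/\alpha-5\epsilon .$$
This gives $\delta\le14\alpha\epsilon/c$. ∎

*Proof of Theorem 1.5.* For a known noise level, process the coordinates in order. Suppose that the estimate for the first $j-1$ coordinates satisfies the conclusion of Lemma 4.2. Append an $\epsilon$-accurate estimate of $\mathbb E_px_j$, taken in $[0,1]$. It is within $2\epsilon$ of $\mu_j^*$, so the extended vector satisfies the hypothesis of Lemma 4.2. Apply Refine to the marginal of $p$ on the first $j$ coordinates.

By induction and Lemma 2.2(1), the final estimate satisfies
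$$d(\hat\mu,\mu^*):=d_{\rm TV}(P_{\hat\mu},P_{\mu^*})+\|\hat\mu-\mu^*\|_2\le r(\epsilon):=C\alpha_k(\epsilon)\epsilon .$$

Now suppose that $t=d_{\rm TV}(p,P_{\mu^*})$ is unknown and $\epsilon$ is the target accuracy. We use Lepski's rule [Lep91]. Run the learner at levels $\epsilon_j=2^{-j}\epsilon_0$ for $0\le j\le J$, where $J$ is the first index with $r(\epsilon_J)\le\epsilon/5$. Call the outputs $\hat\mu_j$. Estimate their pairwise distances to within $r(\epsilon_J)$, using $d_{\rm TV}(P,P')=\mathbb E_P(1-P'/P)_+$.

Select the largest $j$ such that, for every $l<j$, the estimated distance from $\hat\mu_j$ to $\hat\mu_l$ is at most $3r(\epsilon_l)$. The largest index $j^*$ with $\epsilon_{j^*}\ge t$ passes this test. The selected estimate is therefore within $5r(\epsilon_{j^*})$ of $\mu^*$. Either $j^*=J$ or $\epsilon_{j^*}<2t$, and the theorem follows. ∎

### 4.3 Proof of Lemma 4.1

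All expectations in this subsection are under $P_\mu$. Write $\delta=\|\Delta\|_\mu$. By flipping coordinates, we may assume $\mu_i\le1/2$, so that $\mu_i\le2v_i$.

Take a vector attaining $\|\Delta\|_\mu$. Keep only the coordinates where $\Delta_i$ has one sign $s\in\{\pm1\}$, choosing the sign that contributes more, and take absolute values. This gives $y\in[0,1]^n$ with $s\Delta_i\ge0$ on its support and
$$\sum_iv_iy_i^2\le1,\qquad\sum_i\mu_iy_i^2\le2,\qquad\sum_iy_i\,s\Delta_i\ge\delta/2.\tag{1}$$
Set $\gamma=10^{-3}/\alpha$ and $\bar y=k/(\gamma L)$. The three terms of $\alpha$ give
$$\gamma\le10^{-3},\qquad\gamma\sqrt L\le10^{-3}k,\qquad\gamma L/\ln L\le10^{-3}k^2.\tag{2}$$

#### Step 1: One test for each scale

We partition the support of $y$ into groups. Each group receives a phase $\theta$ and a test $h$.

*Light coordinates* are those with $y_i\le\bar y$. Put
$$\theta_*=\gamma\sum_{\text{light}}y_i(x_i-\mu_i),\qquad h_*=\sin\theta_*.$$

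*Heavy coordinates* are those with $y_i>\max\{\bar y,2\gamma\}$. Put
$$S=\sum_{\text{heavy}}y_ix_i,\qquad\theta_0=\sqrt{\gamma S},\qquad h_0=-\cos\theta_0.$$
By (1), $\mathbb ES\le\min\{1/\gamma,2/\bar y\}$.

*Middle coordinates* are those with $\bar y<y_i\le2\gamma$. Split them into groups $B_1,\dots,B_J$ according to $y_i\in(a_j/2,a_j]$, where $a_j=2^{2-j}\gamma$. Since $2\gamma/\bar y=2\gamma^2L/k\le k/2$, we have $J\le\log_2k$. Put
$$N_j=\sum_{i\in B_j}x_i,\qquad\lambda_j=\mathbb EN_j,\qquad\theta_j=\omega_j\sqrt{N_j},\qquad h_j=-\cos\theta_j,$$
with the frequency $\omega_j$ chosen as follows.

- If $\gamma a_j\lambda_j\le1$, let $\omega_j=\sqrt{\gamma a_j}$.
- Otherwise, let $t_j$ be the smallest element of $\pi/2+2\pi\mathbb Z$ that is at least $\gamma a_j\lambda_j$, and let $\omega_j=t_j/\sqrt{\lambda_j}$. Note that $t_j\le8\gamma a_j\lambda_j$.

We have $\sum_ja_j\le4\gamma$, and (1) gives $\sum_ja_j^2\lambda_j\le8$. Therefore
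$$\Omega^2:=\sum_{j=1}^J\omega_j^2\le\gamma\sum_ja_j+64\gamma^2\sum_ja_j^2\lambda_j\le(23\gamma)^2.\tag{3}$$

**Claim 4.3.** *If coordinate $i$ belongs to the group with test $h$, then $(\nabla_\mu h)_i\ge\gamma y_i/3$. The variances of all the tests sum to at most $1/2$.*

*Proof.* The tests are defined for $x\in[0,1]^n$. Thus $(\nabla_\mu h)_i$ is the expectation of $\partial h/\partial x_i$ after $x_i$ is replaced by an independent uniform variable on $[0,1]$. We mark this replacement with a prime. Write $\operatorname{sinc}t=(\sin t)/t$, and recall that $\operatorname{sinc}t\ge1-t^2/6$.

For a light coordinate, $\mathbb E\theta_*'^2\le2\gamma^2$, so
$$(\nabla_\mu h_*)_i=\gamma y_i\,\mathbb E\cos\theta_*'\ge\gamma y_i(1-\gamma^2).$$
For a heavy coordinate, $\gamma\,\mathbb ES'\le2$, so
$$(\nabla_\mu h_0)_i=\tfrac12\gamma y_i\,\mathbb E\operatorname{sinc}\sqrt{\gamma S'}\ge\gamma y_i/3.$$
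For $i\in B_j$,
$$(\nabla_\mu h_j)_i=\tfrac12\omega_j^2\,\mathbb E\operatorname{sinc}\big(\omega_j\sqrt{N_j'}\big).$$
If $\gamma a_j\lambda_j\le1$, then $\omega_j^2\,\mathbb EN_j'\le2$, and this is at least $\gamma a_j/3$.

Otherwise $\lambda_j>1$, and
$$\mathbb E\big(\sqrt{N_j'}-\sqrt{\lambda_j}\big)^2\le\frac{\mathbb E(N_j'-\lambda_j)^2}{\lambda_j}\le\frac{\lambda_j+1}{\lambda_j}\le2.$$
For all $t\ge0$,
$$|\operatorname{sinc}t-\operatorname{sinc}t_j|=\frac{|\sin t-\sin t_j+(t_j-t)\operatorname{sinc}t|}{t_j}\le\frac{2|t-t_j|}{t_j}.$$
Since $\operatorname{sinc}t_j=1/t_j$, the expected sinc is at least $(1-3\omega_j)/t_j$. By (3), this is at least $2/(3t_j)$. Hence $(\nabla_\mu h_j)_i\ge t_j/(3\lambda_j)\ge\gamma a_j/3$. In both cases we conclude using $a_j\ge y_i$.

Finally, $\operatorname{Var}h_*\le\gamma^2$. The test $h_0$ is $\gamma/2$-Lipschitz in $S$, so $\operatorname{Var}h_0\le\gamma^2$. For the middle groups, $\operatorname{Var}h_j\le\omega_j^2\,\mathbb E(\sqrt{N_j}-\sqrt{\lambda_j})^2\le\omega_j^2$. Now apply (2) and (3). ∎

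#### Step 2: Combining the scales

For $j\in\{*,0,1,\dots,J\}$, let $g_j=(h_j-\mathbb Eh_j)/2\in[-1,1]$. Define
$$H=\prod_j(1+\mathrm i g_j-g_j^2),\qquad G=s\cdot\operatorname{Im}H .$$
For $g\in[-1,1]$ we have $|1+\mathrm ig-g^2|^2=1-g^2+g^4\le1$. Thus $|G|\le1$ everywhere.

The factors are independent and have real means $1-\mathbb Eg_j^2$. For $i$ in group $j$, Claim 4.3 therefore gives
$$s(\nabla_\mu G)_i=(\nabla_\mu g_j)_i\prod_{l\ne j}(1-\mathbb Eg_l^2)\ge\gamma y_i/12 .$$
The function $G$ does not depend on coordinates outside the support of $y$. By (1),
$$\langle\nabla_\mu G,\Delta\rangle\ge\gamma\delta/24.\tag{4}$$

#### Step 3: A polynomial upper bound

The $j$th factor of $H$ is a trigonometric polynomial of degree two in $\theta_j$. Its coefficients have absolute sum at most $3$. Hence
$$H=\sum_{\nu\in\{-2,\dots,2\}^{J+2}}c_\nu e^{\mathrm i\langle\nu,\theta\rangle},\qquad\sum_\nu|c_\nu|\le3^{J+2}\le9k^2 .$$
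For $j\ne*$, the factor is even in $\theta_j$, so $c_\nu$ is unchanged when $\nu_j$ changes sign.

Let $m=C_0k$, where $C_0$ is a large even integer. Replace each exponential by its Taylor polynomial of degree $m-1$. The resulting polynomial $\tilde H$ in $\theta$ is still even in each $\theta_j$ with $j\ne*$. Each such $\theta_j^2$ is linear in $x$, and $\theta_*$ is affine in $x$. So $\tilde G=s\operatorname{Im}\tilde H$ is a polynomial in $x$ of degree less than $m$.

Let
$$N=\sum_{j=1}^JN_j,\qquad R=(\theta_0^2+\Omega^2N+\theta_*^2)^{1/2}.$$
Cauchy–Schwarz gives $\sum_{j=1}^J\theta_j\le\Omega\sqrt N$, and hence $|\langle\nu,\theta\rangle|\le4R$. By Taylor's theorem,
$$|G-\tilde G|\le\Gamma:=9k^2\,\frac{(4R)^m}{m!}\quad\text{on all of }\{0,1\}^n .$$
Since $R^2$ is quadratic in $x$ and $m$ is even, $\Gamma$ is a polynomial of degree at most $m$. Define
$$U=\tilde G+\Gamma,\qquad w=\min\{U-G,1\},\qquad f=G+w.$$
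Then $0\le U-G\le2\Gamma$, so $f\in[-1,2]$ and $f\le U$. Also $R\le3n$, which gives $U\le1+2\Gamma\le2n^m$ when $C_0$ is large. This proves part (1).

#### Step 4: Bounding the remainder

We first show that
$$\|R\|_{(3L)}\lesssim k.\tag{5}$$
Apply Fact 2.1 and (2) to the three components of $R$.

- For the light group, $\|\theta_*\|_{(3L)}\lesssim\gamma(\sqrt L+\bar yL)\lesssim k$.
- For the heavy group, $\|\theta_0^2\|_{(3L)}\lesssim1+\gamma L/\ln L\lesssim k^2$.
- For the middle groups, $\mathbb EN\le2/\bar y^2\le L$. By (3), $\|\Omega^2N\|_{(3L)}\lesssim\gamma^2L\lesssim k^2$.

This proves (5), with a constant that does not depend on $C_0$.

Changing one coordinate changes $R$ by at most $\max\{\sqrt\gamma,\Omega,\gamma\}=\sqrt\gamma$. Let $\Gamma^+$ be $\Gamma$ with $R$ replaced by $R+\sqrt\gamma$. Then $\Gamma^+(x)$ bounds $\Gamma$ at $x$ and at every neighbor of $x$. By (5) and $m!\ge(m/e)^m$, a sufficiently large $C_0$ ensures that
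$$\|2\Gamma^+\|_{(r)}\le e^{-m}\qquad\text{for }1\le r\le3L/m.\tag{6}$$

Since $k\le\lceil\sqrt L\rceil$ and $L$ is large, we have $m\le L$. Taking $r=\lceil L/m\rceil$ gives
$$\mathbb E(U-f)\le\mathbb E(2\Gamma-1)_+\le\mathbb E(2\Gamma)^r\le e^{-mr}\le\epsilon .$$
This proves part (2).

For part (3), recall that $0\le w\le2\Gamma$. Lemma 2.2(4) gives
$$|\langle\nabla_\mu w,\Delta\rangle|\le\delta\,\|2\Gamma^+\|_{(2)}.$$
We claim that $\|2\Gamma^+\|_{(2)}\le L^{-2}$. For $k\ge\ln L$, this follows from (6).

For $k<\ln L$, (2) gives $\gamma\le(\ln L)^3/L$. Then $2\gamma<\bar y$, so there are no middle coordinates. Moreover, $\mathbb ES\le2/\bar y\lesssim\ln^3L$ and $m=O(\ln L)$. Fact 2.1 bounds both $\|S\|_{(2m)}$ and $\|\theta_*/\gamma\|_{(2m)}$ by $O(\ln^3L)$. Hence $\|R+\sqrt\gamma\|_{(2m)}\le L^{-1/3}$, and
$$\|2\Gamma^+\|_{(2)}\le18k^2\,\frac{4^m}{m!}\,L^{-m/3}\le L^{-2}.$$

Finally, $\gamma\gtrsim1/L$, so $L^{-2}\le\gamma/48$. Together with (4), this gives $\langle\nabla_\mu f,\Delta\rangle\ge\gamma\delta/48$. Lemma 4.1 follows. ∎

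## 5 Matching SQ and QSQ Lower Bounds

### 5.1 Moment Matching by Numerical Differentiation

Fix an integer $K\ge2$ and a rational bias $b\in(0,1/2]$, and let $v=b(1-b)$. Put $B=3K$ if $b=1/2$, and $B=3K^2$ otherwise.

**Lemma 5.1.** *Let $s_a=a/(4K^2)$ for $0\le a\le4K^2$. There are efficiently computable weights $c_a$ with $\sum_a|c_a|\le B$ such that $P'(b)=\sum_ac_aP(s_a)$ for every polynomial $P$ of degree less than $K$.*

*Proof.* On $[0,1]$, Markov's inequality gives $\|P'\|_\infty\le2K^2\|P\|_\infty$. Bernstein's inequality gives $|P'(1/2)|\le2K\|P\|_\infty$. Every point is within $1/(8K^2)$ of the grid, so $\|P\|_\infty\le\frac43\max_a|P(s_a)|$. Thus $|P'(b)|\le B\max_a|P(s_a)|$. The Hahn–Banach theorem supplies the weights, and a linear program finds them. ∎

On $\{0,1\}^m$ with the measure $\mathrm{Ber}(b)^m$, define
$$\psi_i=\frac{x_i-b}{v},\qquad\ell=\sum_i\psi_i,\qquad\Phi_s=\prod_i\big(1+(s-b)\psi_i\big),\qquad g=\ell-\sum_ac_a\Phi_{s_a}.$$
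The function $\Phi_s$ is the density of $\mathrm{Ber}(s)^m$.

**Lemma 5.2.**

1. *The function $g$ is a linear combination of products $\prod_{i\in I}\psi_i$ with $|I|\ge K$. Each coefficient is at most $B$ in absolute value.*
2. *$\mathbb E|g-\ell|\le B$.*
3. *If $\eta^2m/v\le1$, then $\mathbb E|\Phi_{b+\eta}-1-\eta\ell|\le\eta^2m/v$.*

*Proof.* The coefficient indexed by $I$ is $\mathbf 1_{|I|=1}-\sum_ac_a(s_a-b)^{|I|}$. Part (1) now follows from Lemma 5.1. Part (2) holds because each $\Phi_{s_a}$ is a probability density. For (3), orthogonality shows that the second moment of the remainder is $(1+\eta^2/v)^m-1-\eta^2m/v$. This is at most $(\eta^2m/v)^2$. ∎

### 5.2 Proof of Theorem 1.3(2)

We use two choices of parameters:
$$\text{(I)}\quad m=\lfloor L/4\rfloor,\ \ b=1/2;\qquad\qquad\text{(II)}\quad m=\lfloor L/(4\ln L)\rfloor,\ \ b=1/m.$$
Let $\eta=\epsilon/B$. In both cases, Lemma 5.2(1) gives $\eta|g|\le\epsilon(2/b)^m\le1$.

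Let $P_0=\mathrm{Ber}(b)^n$. For a set $S\subseteq[n]$ of size $m$, let $D_S$ have density $1+\eta g(x_S)$ with respect to $P_0$. Let $P_S$ be the product with bias $b+\eta$ on $S$ and bias $b$ elsewhere. Lemma 5.2 gives $d_{\rm TV}(D_S,P_S)\le\epsilon$.

Since $mv\ge1/2$, we have $\mathbb E\ell^4\lesssim(\mathbb E\ell^2)^2$. Hölder's inequality then gives $\mathbb E|\ell|\gtrsim\sqrt{m/v}$. By Lemma 5.2(3),
$$d_{\rm TV}(P_S,P_0)\gtrsim\eta\sqrt{m/v}\gtrsim\begin{cases}\epsilon\sqrt L/K&\text{in case (I)},\\[2pt] \epsilon L/(K^2\ln L)&\text{in case (II)}.\end{cases}$$
Take $K=\lfloor c_1\kappa\rfloor$ for a small constant $c_1$. The hypothesis $\kappa\ge C$ ensures that $K\ge2$. Use the case corresponding to the larger term of $\kappa$. Then $d_{\rm TV}(D_S,P_0)>2\alpha\epsilon$. When these distributions are viewed as diagonal states, no output is correct for both.

On diagonal states, a query $O$ acts as the SQ $F(x)=\langle x|O|x\rangle$. Expand $F$ in the orthonormal Fourier basis of $P_0$. By Lemma 5.2(1), Cauchy–Schwarz and $\eta|g|\le1$,
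$$(\mathbb E_{D_S}F-\mathbb E_{P_0}F)^2\le\sum_{I\subseteq S,\ |I|\ge K}\hat F(I)^2 .$$
For uniformly random $S$, the right side has expectation at most $(m/n)^K$.

Run the learner with every query answered according to $P_0$. With probability at least $2/3$, its output is correct for $P_0$. With probability at least $1-Q\tau^{-2}(m/n)^K$, all these answers are also valid for $D_S$. Consider the oracle for $D_S$ that gives the $P_0$ answer whenever that answer is valid. Against this oracle, the learner's average success probability is at most $1/3+Q\tau^{-2}(m/n)^K$.

Since $m\le\sqrt n/4$, we conclude that $Q/\tau^2\ge\frac13(n/m)^K\ge n^{K/2}$. ∎

## 6 A Lower Bound for All Quantum Algorithms from LWE

An LWE sample in dimension $D$ is a pair $(a,\langle a,t\rangle+e)\in\mathbb F_q^D\times\mathbb F_q$. The secret $t$ is uniform and shared by all samples. Each $a$ is uniform, and each $e$ is an independent rounded centered Gaussian of standard deviation $q/10$. For large $q$, the quantity $\beta=\mathbb E\exp(2\pi\mathrm ie/q)$ is real and lies in $[1/2,1]$. In this section, time means quantum circuit size.

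**Assumption 6.1.** *For all large $D$ and all primes $q\in[D^2,D^3]$, distinguishing classical LWE samples from uniform pairs with advantage $1/4$ requires time $2^{\Omega(D)}$, regardless of the number of samples.*

See [Reg09, BBTV24] for the relation of this assumption to worst-case lattice problems.

### 6.1 Setup

Let $d$ be large, and fix a prime $q\in[d^3,2d^3]$. Let $2\le K\le\sqrt d$ and $D=Kd$, so that $q\in[D^2,D^3]$. Let $\mathbb F=\mathbb F_{q^d}$, with trace map $\operatorname{Tr}:\mathbb F\to\mathbb F_q$. Fix a linear identification of vectors $t\in\mathbb F_q^D$ with polynomials $P_t\in\mathbb F[X]$ of degree less than $K$.

We index the $n=q^{2d+1}$ coordinates by triples $u=(r,y,z)\in\mathbb F\times\mathbb F\times\mathbb F_q$. Give each coordinate the hidden value
$$V(u)=\operatorname{Tr}(yP_t(r))+z.$$
Call $u$ *marked* if $V(u)\in\{1,\dots,\lfloor q/d\rfloor\}$. Let $b=\lfloor q/d\rfloor/q$ be the marked fraction, and set
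$$\lambda=1/b,\qquad J=\lceil6\lambda\rceil,\qquad W=3K^2(3q)^J,\qquad\eta=\beta/W,\qquad\epsilon=2K^2\eta .$$
Then $d\le\lambda\le2d$. Both $n$ and $1/\epsilon$ are $2^{\Theta(d\log d)}$, and neither depends on $K$.

A *null list* consists of $j\sim\mathrm{Poisson}(\lambda)$ independent uniform coordinates. A *tilted list* is the same, except that each entry is marked with probability $b+\eta$ and is uniform given its mark.

Record a list by the indicator vector of the coordinates that appear in it. By Poisson splitting, the two kinds of lists give binary product distributions, which we call $P_0$ and $P_1$. Comparing the probabilities that no marked coordinate appears gives
$$d_{\rm TV}(P_0,P_1)\ge e^{-1}-e^{-1-\lambda\eta}\ge\frac{\lambda\eta}4\ge\frac{d\,\epsilon}{8K^2}.\tag{7}$$

### 6.2 Generating the Hard Instance

**Lemma 6.2.** *There is a sampler with expected running time $\mathrm{poly}(n)$ that behaves as follows. Given uniform pairs, it produces independent samples from $P_0$. Given LWE samples, it produces independent samples from a distribution within total variation distance $\epsilon$ of $P_1$.*

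*Proof.* For a list of length $j$, apply the construction of Section 5.1 to its $j$ marks. This makes $g$ a function of the hidden values $V=(V(u_i))_{i\le j}\in\mathbb F_q^j$. With $\zeta=e^{2\pi\mathrm i/q}$, write
$$g(V)=\sum_\xi\hat g(\xi)\zeta^{\langle\xi,V\rangle}.$$
Each $\psi_i$ has mean zero, and its Fourier coefficients have absolute sum at most $\sqrt{q/v}\le2q$. By Lemma 5.2(1), every $\xi$ with $\hat g(\xi)\ne0$ has at least $K$ nonzero entries. Also $\sum_\xi|\hat g(\xi)|\le W$ whenever $j\le J$.

The sampler repeats the following trial until it accepts, and then records the list.

1. Draw $j\sim\mathrm{Poisson}(\lambda)$ and uniform $r_i,z_i$ for $i\le j$. Let $\mathcal E$ be the event that $j\le J$ and the $r_i$ are distinct.
2. If $\mathcal E$ holds, select $\xi$ with probability $|\hat g(\xi)|/W$. If $\mathcal E$ fails or no $\xi$ is selected, draw the $y_i$ uniformly and accept with probability $1/2$.
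3. If $\xi$ was selected, take a fresh input pair $(a,w)$. Choose $y\in\mathbb F^j$ uniformly subject to
$$\sum_i\xi_i\operatorname{Tr}(y_iP_{t'}(r_i))=\langle a,t'\rangle\quad\text{for all }t'\in\mathbb F_q^D.$$
Accept with probability $\frac12+\frac12\operatorname{Re}\big(\frac{\hat g(\xi)}{|\hat g(\xi)|}\zeta^{w+\langle\xi,z\rangle}\big)$.

The linear map $y\mapsto a$ in Step 3 is onto. Indeed, if $t'$ is orthogonal to its image, then $P_{t'}$ vanishes at $K$ distinct points, so $t'=0$. Consequently, $y$ is uniform and independent of $\xi$, and the proposed list is a null list. A trial takes expected time $\mathrm{poly}(n,q^J)=\mathrm{poly}(n)$.

With uniform input pairs, every list is accepted with probability $1/2$. The output then has law $P_0$.

With LWE samples, $w+\langle\xi,z\rangle=\langle\xi,V\rangle+e$. A given list is therefore accepted with probability $(1+\eta\mathbf 1_{\mathcal E}\,g)/2$. Conditioned on $j$ and the $r_i$, the vector $V$ is uniform, so $\mathbb E[\mathbf 1_{\mathcal E}\,g]=0$. Thus the accepted list has density $1+\eta\mathbf 1_{\mathcal E}\,g$ relative to a null list.

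A tilted list has density $\Phi_{b+\eta}$. The $L^1$ distance between these two densities is at most
$$\eta\,\mathbb E|g-\ell|+\eta\,\mathbb E[|\ell|\mathbf 1_{\mathcal E^c}]+\mathbb E|\Phi_{b+\eta}-1-\eta\ell| .$$
The first term is at most $3K^2\eta$. The second is at most $\eta$ by Cauchy–Schwarz, since $\mathbb E\ell^2\le2\lambda^2$ and $\Pr[\mathcal E^c]\le2^{-J}+\lambda^2q^{-d}$. For the third, average the second moment from the proof of Lemma 5.2(3) over $j$. This bounds the term by $\lambda\eta^2/v\le\eta$.

The total variation distance is therefore at most $2K^2\eta=\epsilon$. Recording the lists cannot increase it. ∎

### 6.3 Proof of Theorem 1.4

Use the pair $(n,\epsilon)$ from Section 6.1, so that $d=\Theta(L/\ln L)$. Suppose that an $(\epsilon,\alpha)$-learner runs in time $T$. Set $K=\lfloor\sqrt{d/(100\alpha)}\rfloor$. Since $\alpha\le L/\ln^4L$, we have $K/\ln d\to\infty$.

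Give the learner the outputs of Lemma 6.2 as computational basis states. The diagonal of its output is an explicit product distribution $\hat P$. Each of the following holds with probability at least $2/3$.

- With uniform input pairs, $d_{\rm TV}(\hat P,P_0)\le\alpha\epsilon$.
- With LWE samples, (7) gives $d_{\rm TV}(\hat P,P_0)\ge d\epsilon/(8K^2)-(\alpha+1)\epsilon\ge10\alpha\epsilon$.

We can estimate this distance to within $\epsilon$ in time $\mathrm{poly}(n)$. This distinguishes LWE samples from uniform pairs with advantage at least $1/4$, in time $T\cdot\mathrm{poly}(n)$. Assumption 6.1 now gives
$$T\ge2^{\Omega(Kd)}/\mathrm{poly}(n)=n^{\Omega(K/\ln d)}.$$
Finally, $\kappa\le2\sqrt{L/\alpha}$, so $K/\ln d\gtrsim\kappa/(\ln L)^{3/2}$. ∎
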